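# Price Cascades for Private and Globally Optimal Networked Multi-agent Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether agents on a network can reach a globally optimal joint policy while each keeps its goal private from all the others. An agent's rewards and dynamics are private and depend, in an arbitrary Lipschitz way, on private averages over its $d$ neighbors. By applying softmax temporal consistency to a sequence of random price adjustments, we obtain a mechanism called the *price cascade*. It is jointly $(\varepsilon,\delta)$-differentially private. It returns local policies whose average return is within $\tilde O(1/(\varepsilon\sqrt d))$ of that of the best centralized, non-private policy. This holds on every graph and for any number of agents, without convexity. We prove a lower bound of the same order on every $d$-regular graph, so up to logarithms the cost of privacy depends on the network only through its degree. The result is information-theoretic: the mechanism does not run in polynomial time.

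## 1 Introduction

Vehicles sharing roads, households sharing a power grid and robots sharing a floor all have goals of their own, and each is affected by what its neighbors do. Cooperative multi-agent reinforcement learning (MARL) seeks policies that maximize their average return. The participants often do not want to disclose their goals. This is a main motivation for networked methods such as the actor-critic algorithm of Zhang et al. (2018) and the value propagation algorithm of Qu et al. (2019), in which a reward function never leaves its owner.

These methods leave two gaps. First, withholding a reward function does not make it private, since the policies that the other agents learn depend on it. Second, their analyses concern stationary points, which can be far from optimal. We therefore ask whether a team can have both a formal privacy guarantee and a *globally* near-optimal policy.

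The two requirements conflict. A nonconvex team problem can have many nearly tied solutions that differ throughout the network, and one agent can decide which of them wins. The usual remedy is the exponential mechanism (McSherry and Talwar, 2007). But the entropy of a joint policy is proportional to the number of agents, so the resulting bound on the loss per agent does not decay. Moreover, the neighborhood statistics that an agent cares about are themselves private. There is no public, low-dimensional summary to search over.

In this paper we show that both requirements can be met. Before choosing policies, our mechanism adjusts a vector of prices in $O(\log d)$ rounds. The adjustments follow the soft-optimal policy of an auxiliary control problem whose temperature is halved in each round. Temporal consistency implies that each adjustment *forecasts* the final solution in every fixed direction, including the private directions that matter to any one agent. What an agent still has at stake therefore shrinks as fast as the temperature, and its influence on every round stays small.

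**Contributions:** **[1]** We introduce the price cascade and prove that it privately solves nonconvex, nonsmooth network team problems with loss $\tilde O(1/(\varepsilon\sqrt d))$ per agent. To our knowledge, no vanishing bound was known for such problems on general graphs. **[2]** We obtain the same rate for networked Markov decision processes (MDPs) with coupled dynamics. The output policies use only local states, while the benchmark sees the whole history of the network. **[3]** We prove that the rate is optimal up to logarithms on every regular graph. We also show that small pairwise influence alone, without the averaging structure, does not allow a vanishing loss.

## 2 Preliminaries

**Multi-agent MDP** There are $N$ agents. At time $t$, agent $i$ has a local state $s^i_t$, takes an action $a^i_t$ and receives a reward $r^i_t\in[0,1]$. We write $o^i_t=(s^i_t,a^i_t)$. This pair ranges over a set of size $M$. For a horizon $H$ and a discount $\gamma\in(0,1]$, the objective is

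$$J(\pi)=\frac1N\sum_{i=1}^N\mathbb E\sum_{t=0}^{H-1}\gamma^t r^i_t .\tag{1}$$

Let $J^*$ be its maximum over all joint policies, which may use the entire history of all agents. A *local* policy for agent $i$ uses only $t$ and $s_t^i$.

**Joint Differential Privacy** All private information of agent $i$ is collected in its *type*. A mechanism maps the $N$ types to $N$ outputs, one per agent. It is *jointly $(\varepsilon,\delta)$-private* (Kearns et al., 2014) if the following holds for every $i$. For any two inputs that differ only in the type of $i$, and any event $E$ concerning the outputs of the other agents,

$$\Pr(E)\le e^{\varepsilon}\,{\Pr}'(E)+\delta ,$$

where $\Pr$ and $\Pr'$ are the two output laws. Thus agent $i$ is protected even if all the others pool their types and outputs. Throughout, $\varepsilon,\delta\in(0,1]$.

**Softmax Temporal Consistency** Consider a decision maker who makes moves $\omega=(\omega_1,\dots,\omega_n)$ and then receives a payoff $G(\omega)$. Move $\ell$ has a reference law $\rho_\ell$ and a temperature $\lambda_\ell>0$. The soft values are $V_n=G$ and

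$$V_{\ell-1}(\omega_{<\ell})=\lambda_\ell\log\int e^{V_\ell(\omega_{\le \ell})/\lambda_\ell}\,\rho_\ell(d\omega_\ell).\tag{2}$$

The soft-optimal policy has a density $q_\ell(\omega_\ell\mid\omega_{<\ell})$ with respect to $\rho_\ell$. It is determined by the temporal consistency equation (Nachum et al., 2017)

$$V_{\ell-1}=V_\ell-\lambda_\ell\log q_\ell .\tag{3}$$

We call the resulting law of $\omega$ the *cascade* of $G$. For $n=1$ it is the exponential mechanism.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

## 3 Price Cascade

The network is described by a nonnegative $N\times N$ matrix $W$ with zero diagonal. Its row and column sums are at most $1$, and its entries are at most $1/d$, where $d\ge1$. Hence

$$\sum_jW_{ij}^2\le 1/d,\qquad \sum_jW_{ji}^2\le 1/d .\tag{4}$$

Examples are the adjacency matrix of a $d$-regular graph divided by $d$, and the off-diagonal Metropolis weights of any graph with minimum degree at least $d$.

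Agent $i$ is affected by its neighbors through the *signal*

$$z^i_t=\sum_jW_{ij}\,\varphi_{ij}(o^j_t),\qquad \varphi_{ij}(o)\in[0,1]^k .$$

Its reward is $R_i(o^i_t,z^i_t)$ and its next state has law $P_i(\cdot\mid o^i_t,z^i_t)$. Next states are conditionally independent across agents. For all $o$ and all $z,z'\in[0,1]^k$, we require

$$|R_i(o,z)-R_i(o,z')|\le\|z-z'\|_\infty,\qquad \mathrm{TV}\big(P_i(\cdot\mid o,z),P_i(\cdot\mid o,z')\big)\le\kappa\|z-z'\|_\infty .$$

The type of agent $i$ is $(s^i_0,R_i,P_i,(\varphi_{ij})_j)$. We call this model a *networked MDP*.

Arbitrary pairwise rewards $\sum_jW_{ij}R_{ij}(o^i,o^j)$ are included: take $k=M$, $\varphi_{ij}(o')=(R_{ij}(o,o'))_o$ and $R_i(o,z)=z_o$. Navigation to private landmarks, with collision penalties averaged over neighbors, is an example with $\kappa=0$.

### 3.1 Local Formulation

We first replace the control problem by a static one. A *plan* of agent $i$ is a pair $x_i=(\zeta_i,\mu_i)$. Here $\zeta_{i,t}\in[0,1]^k$ is the signal that the agent anticipates at time $t$. The distributions $\mu_{i,t}$ are the laws of $o^i_t$ under some local policy when the signals equal $\zeta_i$. The plan determines such a policy, namely $\pi^i_t(a\mid s)\propto\mu_{i,t}(s,a)$, with a uniform choice at states of mass zero.

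The mean signals produced by the plans are $\bar z_{i,t}(\mu)=\sum_{j}W_{ij}\sum_o\mu_{j,t}(o)\varphi_{ij}(o)$. We penalize wrong anticipations:

$$U(x)=\sum_{i}\sum_{t<H}\Big[\gamma^t\langle\mu_{i,t},R_i(\cdot,\zeta_{i,t})\rangle-\Lambda\,\|\bar z_{i,t}(\mu)-\zeta_{i,t}\|_\infty\Big],\tag{5}$$

where

$$\Lambda=1+2\kappa\sum_{t<H}\big(\gamma(1+\kappa)\big)^t.$$

Appendix B shows that maximizing $U$ solves (1) up to $O(d^{-1/2})$. After rescaling and discretization, $U$ is an instance of the *static team problem*

$$\max_{x\in\mathcal X_1\times\dots\times\mathcal X_N}F(x),\qquad F(x)=\sum_iu_i\big(x_i,z_i(x)\big),\qquad z_i(x)=\sum_jB_{ij}f_j(x_j).\tag{6}$$

Here $f_j(x_j)\in\mathbb R^p$ is the feature vector of a plan and $B_{ij}\in\mathbb R^{p\times p}$. The type of agent $i$ is now $(\mathcal X_i,f_i,u_i,(B_{ij})_j)$.

### 3.2 Temporal Consistency over Prices

Fix a scale $\sigma>0$ and let $\tilde u_i(x_i,z)=\mathbb E\,u_i(x_i,z+\sigma g)$, with $g$ standard Gaussian. We give each agent an offset $b_i\in\mathbb R^p$ to its signal and a subsidy $c_i\in\mathbb R^p$ on its features. We call $Y=(b_i,c_i)_{i\le N}$ the *prices* and define

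$$G(x,Y)=\sum_i\Big[\tilde u_i\big(x_i,z_i(x)+b_i\big)+\langle c_i,f_i(x_i)\rangle\Big].\tag{7}$$

The auxiliary control problem has $n$ moves:

- For $\ell<n$, move $\ell$ is a price adjustment $y^\ell\in\mathbb R^{2pN}$, with reference law $\mathcal N(0,\sigma^2I)$.
- The last move is the joint plan $x$, with the uniform reference law.

The payoff is $G(x,Y)$ with $Y=y^1+\dots+y^{n-1}$.

### 3.3 Price cascade algorithm

> **Algorithm 1: Price Cascade**
>
> **Input:** a static team problem (6) and the parameters $d,p,\varepsilon,\delta$. Set
> $$n=1+\Big\lceil\tfrac12\log_2d\Big\rceil,\qquad \sigma=\frac{36\,n\sqrt{p+\log(8n/\delta)}}{\varepsilon\sqrt d},\qquad \lambda_\ell=2^{\,n-\ell}\sigma .$$
> **1. Compute the values.** Obtain $V_n,\dots,V_0$ from (2) and (7), and $q_1,\dots,q_n$ from (3).
>
> **2. Adjust the prices.** For $\ell=1,\dots,n-1$, draw $y^\ell$ from $q_\ell\,d\rho_\ell$.
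>
> **3. Choose the plans.** Draw $x$ from $q_n\,d\rho_n$. Give each agent $i$ only its own plan $x_i$.

**Remarks on Algorithm 1.** **(1)** Problem (6) contains Max-Cut on $d$-regular graphs, so we do not expect an efficient algorithm even without privacy.

**(2)** Executing the policies needs no communication. Computing them needs no trusted center if secure computation is available. When types come from a finite set, the output law can be sampled to any accuracy by a finite circuit. On a $(t+1)$-connected network with private links and $t<N/2$, such a circuit can be evaluated privately against any $t$ agents who follow the protocol (Ben-Or et al., 1988; Dolev et al., 1993).

**(3)** Privacy holds for arbitrary admissible types, so it does not require accurate models. Suppose that each agent fits its type from its own rewards and a replay buffer collected by a reward-independent behavior policy. Changing one agent's rewards then changes only that agent's input.

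## 4 Theoretical Result

We begin with the static problem.

**Assumption 1.** For all $i,j$:

1. The set $\mathcal X_i$ is finite, with $\log|\mathcal X_i|\le m$, and $\|f_i(x_i)\|\le1$.
2. The matrices satisfy $\|B_{ij}\|\le W_{ij}$.
3. The function $u_i(x_i,\cdot)$ is $1$-Lipschitz on $\mathbb R^p$ for every $x_i$.

Nothing else is assumed about the dependence of $u_i$ and $f_i$ on $x_i$. For instance, $\mathcal X_i$ may be a class of neural policies with quantized weights.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is jointly $(\varepsilon,\delta)$-private, and its output satisfies*

$$\frac{\max F-\mathbb E F(x)}{N}\le\sigma\,(m+4n\sqrt p)=\frac{36\,n\,(m+4n\sqrt p)\sqrt{p+\log(8n/\delta)}}{\varepsilon\sqrt d}.$$

**Theorem 2.** *For networked MDPs, let $p=H(M+k)$. There is a jointly $(\varepsilon,\delta)$-private mechanism that gives each agent a local policy, such that*

$$J^*-\mathbb E J(\pi)\le C(1+\kappa)\,\Lambda\,p^{7/2}\;\frac{n^2\sqrt{\log(8n/\delta)}}{\varepsilon\sqrt d},$$

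*where $n=1+\lceil\frac12\log_2d\rceil$ and $C$ is an absolute constant.*

**Theorem 3.** *Let $\varepsilon\le1/24$ and $\delta\le\varepsilon/(5\sqrt d)$. Let $H=1$, and let each agent have one state and two actions.*

*(i) Let $W$ be the normalized adjacency matrix of any $d$-regular graph. For every jointly $(\varepsilon,\delta)$-private mechanism there is a networked MDP on $W$, with $k=1$, for which*

$$J^*-\mathbb EJ(\pi)\ge\frac1{144}\min\Big\{1,\frac1{\varepsilon\sqrt d}\Big\}.$$

*(ii) On the complete graph, with $d=N-1$, suppose instead that each reward may be any $[0,1]$-valued function of the others' actions that changes by at most $10/N$ when one action changes. For all large $N$, every jointly $(\varepsilon,\delta)$-private mechanism has $J^*-\mathbb EJ(\pi)\ge0.15$ on some instance.*

**Remarks:** **(1)** Fix $H,M,k,\kappa$ and take $\varepsilon,\delta$ as in Theorem 3. On every $d$-regular graph, the optimal loss is then $\min\{1,1/(\varepsilon\sqrt d)\}$ up to logarithms in $d$ and $1/\delta$. Neither $N$ nor the spectral gap matters. We have not optimized the dependence on $p$.

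**(2)** For an infinite horizon with $\gamma<1$, truncating at $H=\lceil\log(2d)/(1-\gamma)\rceil$ costs at most $1/(2d(1-\gamma))$. If $\gamma(1+\kappa)\le1$, then $\Lambda\le1+2\kappa H$ and the rate remains $\tilde O(1/(\varepsilon\sqrt d))$. Otherwise $\Lambda$ grows exponentially with $H$.

**(3)** The guarantee covers the policies given to the other agents. When $\kappa=0$, it also covers their states and actions over any number of episodes. It does not protect an agent against observation of its own behavior or of that behavior's physical effects.

## 5 Related work

Qu et al. (2019) bring softmax temporal consistency to networked MARL and motivate decentralization by the privacy of goals and policies. We take both the question and this tool from their work. Zhang et al. (2025) relate KL-regularized policies to the exponential mechanism in bandit problems. In multi-agent MDPs, Benvenuti et al. (2023) add noise to reward tables under an adjacency relation that changes one entry, and Chen et al. (2023) protect communicated state trajectories. We protect an agent's entire type.

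The closest guarantees come from joint differential privacy. Kearns et al. (2014) compute correlated equilibria of large games. Cummings et al. (2015) select good equilibria of aggregative games by searching over one common low-dimensional aggregate. Hsu et al. (2016) obtain near-optimal solutions of separable convex programs by noisy dual decomposition. In a distributed privacy model, Liu et al. (2025) compute equilibria of polymatrix games. Theorem 1 differs in giving a global optimum without convexity, with a different private aggregate for each agent.

Several ingredients are borrowed:

- Random linear terms are the basis of objective perturbation (Chaudhuri et al., 2011; Neel et al., 2020). Our noise is tilted by the data at several temperatures.
- Recursion (2) with Gaussian moves is that of the Parisi formula, and removing one agent is the cavity method (Mézard et al., 1987). Auffinger and Chen (2015) give its control interpretation. The gradual concentration resembles stochastic localization (Eldan, 2020).
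- Lemma 2 extends the known shift argument for concentration of the score of a smooth density (see Altschuler and Chewi, 2024).
- Lemma 5 uses information relaxation (Brown et al., 2010). Jackson and Lacker (2023) prove near-optimality of local controls for convex diffusion problems.
- Theorem 3(i) adapts the fingerprinting arguments of Dwork et al. (2015) and Steinke and Ullman (2017) to a graph.

## A Privacy and Optimality Proof of the Price Cascade

Write $\nabla G$ for the gradient of (7) in $Y$. Its blocks are

$$\nabla_{b_j}G=\nabla_z\tilde u_j(x_j,z_j(x)+b_j),\qquad \nabla_{c_j}G=f_j(x_j),$$

and each has norm at most $1$. Gaussian integration by parts gives $\nabla_z\tilde u_j(x_j,z)=\sigma^{-1}\mathbb E[u_j(x_j,z+\sigma g)\,g]$. Testing against a unit vector shows that this gradient is $1/\sigma$-Lipschitz in $z$. Hence

$$G(x,Y+h)\ge G(x,Y)+\langle\nabla G(x,Y),h\rangle-\frac{\|h\|^2}{2\sigma}.\tag{8}$$

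Every payoff below is Lipschitz in $Y$, so all integrals are finite. Conditional expectations under a cascade are defined by its kernels, and thus make sense at every history.

### A.1 Comparison and forecasting

**Lemma 1.** *Let $G,G'$ be two payoffs with soft values $V,V'$, and let $\mathbb P$ be the cascade of $G$. Assume that $\lambda_1\ge\dots\ge\lambda_n$. For $0\le\ell<n$ and $\lambda\ge\lambda_{\ell+1}$,*

$$V'_\ell-V_\ell\ \ge\ \lambda\log\mathbb E_{\mathbb P}\big[e^{(G'-G)/\lambda}\mid\omega_{\le\ell}\big]\ \ge\ \mathbb E_{\mathbb P}\big[G'-G\mid\omega_{\le\ell}\big].$$

*For $\ell=n$ the three quantities are equal for every $\lambda>0$.*

*Proof.* The case $\ell=n$ is immediate. For $\ell<n$, equations (2) and (3) give

$$V'_\ell-V_\ell=\lambda_{\ell+1}\log\mathbb E_{\mathbb P}\big[e^{(V'_{\ell+1}-V_{\ell+1})/\lambda_{\ell+1}}\mid\omega_{\le\ell}\big].$$

The map $\lambda\mapsto\lambda\log\mathbb Ee^{X/\lambda}$ is nonincreasing, so replacing $\lambda_{\ell+1}$ by $\lambda$ cannot increase the right side. Backward induction and the tower property give the first inequality. The second is Jensen's inequality. ∎

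The next lemma says that a rescaled price adjustment forecasts the *final* gradient, although that gradient depends on all later moves.

**Lemma 2.** *Let $\mathbb P$ be the law of the moves in Algorithm 1. For $1\le\ell<n$, put*

$$\xi_\ell=\nabla G(x,Y)-\frac{\lambda_\ell}{\sigma^2}\,y^\ell .$$

*Then $\mathbb E_{\mathbb P}\,e^{\langle v,\xi_\ell\rangle}\le\exp(\lambda_\ell^2\|v\|^2/\sigma^2)$ for every fixed vector $v$.*

*Proof.* The value $V_\ell$ depends on the moves only through $Y_\ell=y^1+\dots+y^\ell$. Let $h=\lambda_\ell v$ and $G'(x,Y)=G(x,Y+h)$, so that $V'_\ell(Y_\ell)=V_\ell(Y_\ell+h)$. Lemma 1 with $\lambda=\lambda_\ell$, together with (8), gives

$$e^{(V_\ell(Y_\ell+h)-V_\ell(Y_\ell))/\lambda_\ell}\ge\mathbb E\big[e^{\langle v,\nabla G\rangle}\mid\omega_{\le\ell}\big]\,e^{-\lambda_\ell\|v\|^2/(2\sigma)} .$$

Let $\bar q$ be the Lebesgue density of $y^\ell$ given $\omega_{<\ell}$. It is positive everywhere, and

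$$\frac{\bar q(y^\ell+h)}{\bar q(y^\ell)}=\exp\Big(\frac{V_\ell(Y_\ell+h)-V_\ell(Y_\ell)}{\lambda_\ell}-\frac{\langle y^\ell,h\rangle}{\sigma^2}-\frac{\|h\|^2}{2\sigma^2}\Big).$$

This ratio has mean one, because a translate of a density integrates to one. Combining the two displays yields

$$\mathbb E\,e^{\langle v,\xi_\ell\rangle}\le\exp\Big(\frac{\lambda_\ell\|v\|^2}{2\sigma}+\frac{\lambda_\ell^2\|v\|^2}{2\sigma^2}\Big).$$

The claim follows from $\lambda_\ell\ge\sigma$. ∎

**Lemma 3.** *Let $X\in\mathbb R^{2p}$ satisfy $\mathbb Ee^{\langle v,X\rangle}\le e^{s^2\|v\|^2}$ for all $v$. For any sigma-field $\mathcal F$ and any $\delta_0\in(0,1)$,*

$$\Pr\Big(\mathbb E[\|X\|\mid\mathcal F]>s\sqrt{8\big(p+\log(1/\delta_0)\big)}\Big)\le\delta_0 .$$

*Proof.* For an independent standard Gaussian $g\in\mathbb R^{2p}$,

$$\mathbb Ee^{\|X\|^2/(8s^2)}=\mathbb Ee^{\langle g,X\rangle/(2s)}\le\mathbb Ee^{\|g\|^2/4}=2^p .$$

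By Jensen's inequality the same bound holds with $\mathbb E[\|X\|\mid\mathcal F]$ in place of $\|X\|$. Apply Markov's inequality. ∎

### A.2 Privacy in Theorem 1

Fix the input and an agent $i$. Set

$$\varepsilon_0=\frac{\varepsilon}{4n},\qquad\delta_0=\frac{\delta}{8n},\qquad\Gamma=p+\log\frac1{\delta_0},\qquad\text{so that}\quad\sigma=\frac{9\sqrt\Gamma}{\varepsilon_0\sqrt d}.$$

**Step 1: Remove agent $i$.** Split each move into the coordinates of agent $i$ and those of the other agents, and write $\omega=(\omega^i,\omega^-)$. Let $z_j^-=\sum_{l\ne i}B_{jl}f_l(x_l)$ and

$$G^-(\omega^-)=\sum_{j\ne i}\Big[\tilde u_j(x_j,z_j^-+b_j)+\langle c_j,f_j(x_j)\rangle\Big].$$

This is the payoff (7) of the team without $i$. Its cascade $\mathbb P^-$ does not depend on the type of $i$, and Lemma 2 applies to it.

Define a linear map into $\mathbb R^{2p}$ by

$$T\big((b_j,c_j)_j\big)=\Big(\sum_{j\ne i}B_{ji}^\top b_j,\ \sum_{j\ne i}B_{ij}c_j\Big).$$

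It ignores the coordinates of agent $i$, and $\|T\|\le d^{-1/2}$ by (4). Put

$$\psi=T\nabla G=(w,z_i),\qquad\psi^-=T\nabla G^-=(w^-,z_i).$$

Here $z_i$ is the signal of agent $i$, and $w,w^-$ measure the marginal effect of its features on the others. All three have norm at most $1$. The vector $\psi^-$ is a function of $\omega^-$ alone.

**Step 2: Decouple agent $i$.** For a fixed vector $h=(\hat w,\hat z)\in\mathbb R^{2p}$, define

$$G^h(\omega)=G^-(\omega^-)+\tilde u_i(x_i,\hat z+b_i)+\langle c_i+\hat w,f_i(x_i)\rangle .$$

We have $z_j-z_j^-=B_{ji}f_i(x_i)$. By (4) and a Taylor expansion at either endpoint, the sum

$$\sum_{j\ne i}\big[\tilde u_j(x_j,z_j+b_j)-\tilde u_j(x_j,z_j^-+b_j)\big]$$

is within $1/(2\sigma d)$ of both $\langle w,f_i(x_i)\rangle$ and $\langle w^-,f_i(x_i)\rangle$. Since $\tilde u_i$ is $1$-Lipschitz and $\|f_i\|\le1$,

$$|G-G^h|\le\sqrt2\,\min\{\|\psi-h\|,\|\psi^--h\|\}+\frac1{2\sigma d}.\tag{9}$$

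The payoff $G^h$ is a function of $\omega^-$ plus a function of $\omega^i$, and the reference laws are products. Hence its values $V^h_\ell$ split as sums and its densities $q^h_\ell$ split as products. The factor for $\omega^-$ is that of $\mathbb P^-$, whatever $h$ is.

Define the forecasts $h_0=0$ and $h_\ell=\lambda_\ell\sigma^{-2}Ty^\ell$ for $1\le\ell<n$. Let $\mathbb Q$ be the law that draws move $\ell$ with density $q_\ell^{h}$, evaluated at $h=h_{\ell-1}$. Under $\mathbb Q$, the law of $\omega^-$ is exactly $\mathbb P^-$. We will show that $\mathbb P$ and $\mathbb Q$ are close.

**Step 3: Bound one likelihood ratio.** For $1\le\ell\le n$ and $r\in\{\ell-1,\ell\}$, put

$$\beta_{\ell,r}=\sqrt2\,\mathbb E_{\mathbb P}\big[\|\psi-h_{\ell-1}\|\mid\omega_{\le r}\big]+\frac1{2\sigma d},$$

$$\beta^-_{\ell,r}=\sqrt2\,\mathbb E_{\mathbb P^-}\big[\|\psi^--h_{\ell-1}\|\mid\omega^-_{\le r}\big]+\frac1{2\sigma d}.$$

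Fix a history $\omega_{\le r}$. It determines $h=h_{\ell-1}$. Apply Lemma 1 to $G$ and $G^h$ in both orders, and use (9). This gives

$$-\beta^-_{\ell,r}\le V_r-V_r^h\le\beta_{\ell,r}.$$

Let $D_\ell=\log(q_\ell/q_\ell^{h})$ be the log-likelihood ratio of move $\ell$. By (3),

$$\lambda_\ell D_\ell=(V_\ell-V_\ell^h)-(V_{\ell-1}-V^h_{\ell-1}).$$

Therefore

$$\lambda_\ell D_\ell\le\beta_{\ell,\ell}+\beta^-_{\ell,\ell-1},\qquad-\lambda_\ell D_\ell\le\beta^-_{\ell,\ell}+\beta_{\ell,\ell-1}.\tag{10}$$

**Step 4: Bound each error under its own law.** We claim that

$$\mathbb P(\beta_{\ell,r}>\varepsilon_0\lambda_\ell)\le\delta_0,\qquad\mathbb Q(\beta^-_{\ell,r}>\varepsilon_0\lambda_\ell)\le\delta_0.\tag{11}$$

The constant term satisfies $1/(2\sigma d)=\sigma\varepsilon_0^2/(162\Gamma)\le\varepsilon_0\lambda_\ell/9$. It suffices to bound the other term by $\frac89\varepsilon_0\lambda_\ell$.

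For $\ell=1$, that term is at most $2$, while $\varepsilon_0\lambda_1\ge\varepsilon_0\sigma\sqrt d\ge9$.

For $\ell\ge2$, we have $\psi-h_{\ell-1}=T\xi_{\ell-1}$. By Lemma 2, this vector satisfies the hypothesis of Lemma 3 with

$$s=\frac{\lambda_{\ell-1}}{\sigma\sqrt d}=\frac{2\lambda_\ell}{\sigma\sqrt d}.$$

So with probability at least $1-\delta_0$, the term is at most $4s\sqrt\Gamma=\frac89\varepsilon_0\lambda_\ell$. The same argument under $\mathbb P^-$ gives the second half of (11), because $\beta^-_{\ell,r}$ depends only on $\omega^-$.

**Step 5: Transfer between the laws.** Each bound in (10) contains one term controlled under $\mathbb P$ and one controlled under $\mathbb Q$. The term that must be transferred is determined *before* move $\ell$, so the argument can proceed round by round. Let

$$E_\ell=\{\beta_{\ell,\ell}>\varepsilon_0\lambda_\ell\},\qquad E^-_\ell=\{\beta^-_{\ell,\ell-1}>\varepsilon_0\lambda_\ell\}.$$

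Let $\Omega_\ell$ be the event that none of $E_r,E_r^-$ with $r\le\ell$ occurs. By (10), on $\Omega_\ell$ we have

$$D_1+\dots+D_\ell\le2\ell\varepsilon_0\le\varepsilon/2.$$

The event $\Omega_{\ell-1}\cap E_\ell^-$ depends only on $\omega_{<\ell}$. A change of measure on these moves gives

$$\mathbb P(\Omega_{\ell-1}\cap E^-_\ell)\le e^{\varepsilon/2}\,\mathbb Q(E^-_\ell)\le2\delta_0 .$$

Adding $\mathbb P(E_\ell)\le\delta_0$ and summing over $\ell$ shows that $\mathbb P(\Omega_n^c)\le3n\delta_0=3\delta/8$. Thus every event $E$ satisfies

$$\mathbb P(E)\le e^{\varepsilon/2}\,\mathbb Q(E)+3\delta/8 .$$

Exchanging $(\mathbb P,\beta)$ with $(\mathbb Q,\beta^-)$, and using the second inequality in (10), gives the reverse bound.

For an event $E$ that depends only on $\omega^-$, we have $\mathbb Q(E)=\mathbb P^-(E)$. Let $\mathbb P'$ be the cascade after changing the type of agent $i$. It has the same $\mathbb P^-$, so

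$$\mathbb P(E)\le e^{\varepsilon/2}\,\mathbb P^-(E)+\tfrac38\delta\le e^{\varepsilon}\,\mathbb P'(E)+\tfrac38(1+e^{1/2})\delta\le e^\varepsilon\,\mathbb P'(E)+\delta .$$

The plans of the other agents are part of $\omega^-$. This proves joint privacy. ∎

### A.3 Optimality in Theorem 1

Summing (3) gives $G=V_0+\sum_\ell\lambda_\ell\log q_\ell$. Each $\mathbb E\log q_\ell$ is an expected relative entropy, so $\mathbb EG\ge V_0$.

Let $x^*$ maximize $F$. Since $\lambda_n=\sigma$, we have $V_{n-1}(Y)\ge G(x^*,Y)-\sigma Nm$. Applying Jensen's inequality in (2) to the earlier rounds gives

$$V_0\ge\mathbb E_{Y\sim\mathcal N(0,(n-1)\sigma^2I)}\,G(x^*,Y)-\sigma Nm\ge F(x^*)-N\sigma\sqrt{np}-\sigma Nm .$$

In the last step, the subsidies have mean zero, and the offsets and the smoothing together add Gaussian noise of variance $n\sigma^2$ to each signal coordinate.

In the other direction,

$$G(x,Y)\le F(x)+N\sigma\sqrt p+\sum_i(\|b_i\|+\|c_i\|).$$

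By definition, $y^\ell=(\sigma^2/\lambda_\ell)(\nabla G-\xi_\ell)$. Lemma 2 implies that each coordinate of $\xi_\ell$ has second moment at most $2\lambda_\ell^2/\sigma^2$. Each $p$-dimensional block of $y^\ell$ therefore has expected norm at most $\sigma^2/\lambda_\ell+\sigma\sqrt{2p}$. Since $\sum_{\ell<n}\sigma^2/\lambda_\ell\le\sigma$,

$$\mathbb E(\|b_i\|+\|c_i\|)\le2\sigma+2(n-1)\sigma\sqrt{2p}.$$

Combining these bounds,

$$\frac{F(x^*)-\mathbb EF(x)}{N}\le\sigma\Big(m+\sqrt{np}+\sqrt p+2+2(n-1)\sqrt{2p}\Big)\le\sigma(m+4n\sqrt p).$$

This completes the proof of Theorem 1. ∎

## B Proof for Networked MDPs

### B.1 From plans to policies

**Lemma 4.** *For any plans $x$, the associated local policies $\pi^x$ satisfy*

$$J(\pi^x)\ge U(x)/N-\Lambda H\sqrt{k/d}.$$

*Proof.* Alongside the real system, run a reference system in which agent $i$ uses the same policy but receives the signals $\zeta_i$. Couple each agent's two copies as follows. Until they first separate, they take the same actions and their transitions are maximally coupled. All draws are conditionally independent across agents. The reference trajectories are then mutually independent, with marginals $\mu_{i,t}$.

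Let $\alpha_t$ be the expected fraction of agents whose copies have separated by time $t$, so $\alpha_0=0$. Define

$$\eta_t=\frac1N\sum_i\mathbb E\|z^i_t-\zeta_{i,t}\|_\infty,\qquad\chi_t=\sqrt{k/d}+\frac1N\sum_i\|\bar z_{i,t}(\mu)-\zeta_{i,t}\|_\infty .$$

By independence and (4), the signal computed from the reference trajectories is at expected distance at most $\sqrt{k/d}$ from $\bar z_{i,t}(\mu)$. It differs from the real signal, in sup norm, by at most the total weight of the separated neighbors. Since column sums are at most one, $\eta_t\le\alpha_t+\chi_t$.

The coupling gives

$$\alpha_{t+1}\le\alpha_t+\kappa\eta_t\le(1+\kappa)\alpha_t+\kappa\chi_t,$$

and hence $\alpha_t\le\kappa\sum_{r<t}(1+\kappa)^{t-1-r}\chi_r$. The average rewards of the two systems at time $t$ differ by at most $\alpha_t+\eta_t\le2\alpha_t+\chi_t$. The discounted sum of these differences is at most $\Lambda\sum_t\chi_t$. Comparing with (5) proves the lemma. ∎

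### B.2 From centralized policies to plans

We use the vector contraction inequality of Maurer (2016). If $\mathcal T$ is a bounded set of tuples $(\tau_1,\dots,\tau_N)$ of Euclidean vectors and each $h_j$ is $L$-Lipschitz, then

$$\mathbb E\sup_{\tau\in\mathcal T}\sum_j\varsigma_jh_j(\tau_j)\le\sqrt2\,L\;\mathbb E\sup_{\tau\in\mathcal T}\sum_j\langle\boldsymbol\varsigma_j,\tau_j\rangle .\tag{12}$$

Here the $\varsigma_j$ and the coordinates of the $\boldsymbol\varsigma_j$ are independent uniform signs.

**Lemma 5.** $\ J^*\le\sup_xU(x)/N+12(1+\kappa)\Lambda H^{7/2}\sqrt{Mk/d}$.

*Proof.* Consider multipliers $\nu_{i,t}\in\mathbb R^k$ with $\|\nu_{i,t}\|_1\le\Lambda$, and put

$$w_{j,t}(o)=\sum_iW_{ij}\langle\nu_{i,t},\varphi_{ij}(o)\rangle\in[-\Lambda,\Lambda].$$

Let $v_{j,t}(s;\zeta_j,w_j)$ be the optimal value at time $t$ of the single-agent MDP with transitions $P_j(\cdot\mid o,\zeta_{j,t})$ and stage rewards $\gamma^tR_j(o,\zeta_{j,t})+w_{j,t}(o)$. Set $v_{j,H}=0$.

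For fixed $\zeta$, the feasible $\mu$ form a polytope. Write each penalty in (5) as a minimum over $\nu_{i,t}$. The minimax theorem then gives

$$\max_\mu U(\zeta,\mu)=\min_\nu\Big[\sum_jv_{j,0}(s_0^j;\zeta_j,w_j)-\langle\nu,\zeta\rangle\Big].\tag{13}$$

Run any joint policy and fix a sample path. Take $\zeta$ to be the realized signals and $\nu$ a minimizer in (13). Then $\sum_{j,t}w_{j,t}(o^j_t)=\langle\nu,\zeta\rangle$. The Bellman inequality states that

$$\gamma^tr^j_t+w_{j,t}(o_t^j)\le v_{j,t}(s^j_t)-\sum_sP_j(s\mid o^j_t,z^j_t)\,v_{j,t+1}(s).$$

Summing over $j$ and $t$, and using (13), we obtain on every path

$$\sum_{j,t}\gamma^tr_t^j\le\sup U+\sum_{t=1}^{H-1}\Delta_t,\tag{14}$$

where

$$\Delta_t=\sup_{\zeta\in\mathcal Z,\,w\in\mathcal W}\sum_j\Big[v_{j,t}(s^j_t;\zeta_j,w_j)-\sum_sP_j(s\mid o^j_{t-1},z^j_{t-1})\,v_{j,t}(s;\zeta_j,w_j)\Big].$$

Here $\mathcal Z$ is the set of signal arrays generated by arbitrary arrays $(o^j_t)$, and $\mathcal W$ is the set of arrays $w$ generated by admissible multipliers. Both sets are deterministic.

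Each value function has oscillation at most $3H\Lambda$. Put $K=1+3\kappa H\Lambda$. Backward induction gives

$$|v_{j,t}(s;\zeta_j,w_j)-v_{j,t}(s;\zeta_j',w_j')|\le\sum_{r<H}\Big(K\|\zeta_{j,r}-\zeta'_{j,r}\|_\infty+\|w_{j,r}-w'_{j,r}\|_\infty\Big).$$

So $v_{j,t}(s;\cdot)$ is $\sqrt{2H}$-Lipschitz in the Euclidean vector $(K\zeta_j,w_j)$. Given the history through the actions at time $t-1$, the states $s^j_t$ are independent. Conditional symmetrization and (12) yield

$$\mathbb E\Delta_t\le4\sqrt H\Big(K\,\mathbb E\sup_{\zeta\in\mathcal Z}\langle\boldsymbol\varsigma,\zeta\rangle+\mathbb E\sup_{w\in\mathcal W}\langle\boldsymbol\varsigma',w\rangle\Big).$$

Exchanging the order of summation, and bounding second moments by (4), gives

$$\mathbb E\sup_{\zeta\in\mathcal Z}\langle\boldsymbol\varsigma,\zeta\rangle\le\sum_{j,r}\mathbb E\max_o\Big|\sum_iW_{ij}\langle\boldsymbol\varsigma_{i,r},\varphi_{ij}(o)\rangle\Big|\le NH\sqrt{Mk/d},$$

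$$\mathbb E\sup_{w\in\mathcal W}\langle\boldsymbol\varsigma',w\rangle\le\Lambda\sum_{i,r}\mathbb E\Big\|\sum_{j,o}W_{ij}\,\boldsymbol\varsigma'_{j,r,o}\,\varphi_{ij}(o)\Big\|\le\Lambda NH\sqrt{Mk/d}.$$

Finally, $K+\Lambda\le3(1+\kappa)H\Lambda$. Substituting into (14) and dividing by $N$ proves the lemma. ∎

### B.3 Proof of Theorem 2

A plan is a point of $[0,1]^p$, where $p=H(M+k)$. Partition this cube into $\lceil\sqrt d\rceil^p$ cells of side at most $d^{-1/2}$. Agent $i$ forms $\mathcal X_i$ by choosing one of its feasible plans from each cell that contains one. This uses only its own type, and we may take $m=np$. Replacing every plan by its representative changes $U/N$ by at most

$$(1+\Lambda)H(M+1)/\sqrt d\le4\Lambda HM/\sqrt d.$$

Let $f_j(x_j)=\mu_j/\sqrt H$. Let $\Phi_{ij}$ be the $k\times M$ matrix with columns $\varphi_{ij}(o)$. Let $B_{ij}$ be block diagonal, with $H$ blocks equal to $W_{ij}\Phi_{ij}/\sqrt{kM}$. Pad vectors and matrices with zeros to dimension $p$. Then

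$$\|f_j\|\le1,\qquad \|B_{ij}\|\le W_{ij},\qquad z_i(x)=\bar z_i(\mu)/\sqrt{HkM}.$$

The $i$-th summand of (5) is $K_0$-Lipschitz in $z_i$, where $K_0=\Lambda H\sqrt{kM}\le\Lambda p$. Hence $F=U/K_0$ satisfies Assumption 1.

Run Algorithm 1, and let each agent convert its plan into a local policy. Each agent's input and conversion depend only on its own type, so joint privacy follows from Theorem 1. Lemma 5, the discretization bound, Theorem 1 and Lemma 4 give, in that order, the four terms of

$$J^*-\mathbb EJ(\pi^x)\le12(1+\kappa)\Lambda H^{7/2}\sqrt{\frac{Mk}d}+\frac{4\Lambda HM}{\sqrt d}+5K_0\,\sigma np+\Lambda H\sqrt{\frac kd}.$$

Each term is at most a constant multiple of the claimed bound. ∎

## C Proof of the Lower Bounds

### C.1 Proof of Theorem 3(i)

Let the actions be $\pm1$, and set $\tau=\max\{1,144\varepsilon^2d\}$. Draw independent $\theta_j\sim\mathrm{Beta}(\tau,\tau)$. For each ordered pair of neighbors $(i,j)$, draw $v_{ij}\sim\mathrm{Bernoulli}(\theta_j)$, independently given $\theta$. Define

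$$\varphi_{ij}(a)=\tfrac12+a\big(v_{ij}-\tfrac12\big),\qquad R_i(o,z)=z.$$

Let $\bar v_j=\frac1d\sum_{i\sim j}v_{ij}$, and let $\bar a_j\in[-1,1]$ be the mean action of the policy given to agent $j$. Then

$$J(\pi)=\frac12+\frac1N\sum_j\bar a_j\Big(\bar v_j-\frac12\Big),\qquad J^*=\frac12+\frac1N\sum_j\Big|\bar v_j-\frac12\Big|.$$

The law $\mathrm{Beta}(\tau,\tau)$ has variance $1/(4(2\tau+1))$ and kurtosis less than $3$. By Hölder's inequality, its mean absolute deviation is at least its standard deviation divided by $\sqrt3$. With Jensen's inequality, this gives

$$\mathbb EJ^*-\tfrac12\ge\mathbb E\big|\theta_j-\tfrac12\big|\ge\frac1{6\sqrt\tau}.\tag{15}$$

Put $Z_i=\sum_{j\sim i}\bar a_j(v_{ij}-\theta_j)$. This does not involve the policy of agent $i$. Define $Z_i'$ by the same formula, but with policies computed after replacing the input of agent $i$ by a copy that is independent given $\theta$.

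Then $Z_i'$ has mean zero and second moment at most $d/4$. Its positive and negative parts therefore have the same mean, which is at most $\sqrt d/4$. Both $Z_i$ and $Z_i'$ lie in $[-d,d]$. Applying joint privacy to their positive and negative parts gives

$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\frac{\sqrt d}4+2d\delta\le\varepsilon\sqrt d .$$

Given $v$, the output is independent of $\theta$, and $\mathbb E[\theta_j\mid v]=(\tau+d\bar v_j)/(2\tau+d)$. Hence

$$\frac1N\sum_i\mathbb EZ_i=\frac dN\sum_j\mathbb E\big[\bar a_j(\bar v_j-\theta_j)\big]=\frac{2\tau d}{2\tau+d}\Big(\mathbb EJ(\pi)-\frac12\Big).$$

By the choice of $\tau$ and the bound $\varepsilon\le1/24$,

$$\mathbb EJ(\pi)-\frac12\le\frac{\varepsilon}{\sqrt d}+\frac{\varepsilon\sqrt d}{2\tau}\le\frac1{24\sqrt\tau}+\frac1{24\sqrt\tau}.$$

Together with (15), this shows that the average gap is at least $1/(12\sqrt\tau)$. Some instance attains at least the average, and $\sqrt\tau\le12\max\{1,\varepsilon\sqrt d\}$. ∎

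### C.2 Proof of Theorem 3(ii)

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{N/8}$ joint actions at pairwise distances greater than $N/4$. Draw independent fair bits $v_{ic}$ for $i\le N$ and $c\in\mathcal C$, and set

$$R_i(a)=\max_{c\in\mathcal C}\ v_{ic}\Big(1-\frac{10}{N}\,\mathrm{dist}(a_{-i},c_{-i})\Big)_+ .$$

This function changes by at most $10/N$ when one action changes. For $N\ge20$ and each $a$, the factor in parentheses is positive for at most one $c$.

The joint action $c$ has average reward $\frac1N\sum_iv_{ic}$. This is at least $0.7$ with probability $e^{-(I+o(1))N}$, where $I=0.7\log1.4+0.3\log0.6<0.09$. These events are independent over $c$, and $I<1/8$. Hence $\mathbb EJ^*\ge0.7-o(1)$.

If the input of agent $i$ is replaced by an independent copy, the others' actions are independent of its true bits, and its expected true reward is at most $1/2$. Joint privacy then bounds its expected reward on the true input by $e^\varepsilon/2+\delta<0.54$. Averaging over $i$ gives an expected gap of at least $0.16-o(1)$, and some instance attains at least this gap. ∎
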